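# Distributed Optimization with Coupling Constraints at the Contraction Rate of the Compressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that share resources over a network often have to solve a constraint-coupled problem using compressed messages. Existing algorithms converge linearly for smooth, strongly convex costs, at a rate that deteriorates with the conditioning and with the network. We give an algorithm whose asymptotic linear rate is the contraction factor $q$ of the compressor itself. This holds for almost every feasible load, on every strongly connected directed graph, and without smoothness. Local convex constraints and conic coupling are allowed. For smooth costs and equality coupling, an accelerated bound also holds for every load. With $n$ coupling constraints and $B$ bits per link and round, the rate is $2^{-B/n}$, which we prove optimal among all protocols on networks with a bridge. We also prove that no protocol attains this rate on every instance.

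## 1. Introduction

In economic dispatch and production planning, each agent has a private cost, and the agents must jointly meet a demand. When bandwidth is scarce, their messages are quantized or sparsified. We ask how fast the optimal allocation can then be approached.

Shi et al. (2024) and Qian et al. (2025) obtained linear convergence with uniform quantizers, and arXiv:2503.02468 treats spatio-temporal compressors. Our starting point is Duan et al. (2025), whose three theorems give linear convergence under three classes of biased and unbiased compressors. They assume smooth costs, equality coupling and an undirected graph. Their guaranteed factor is $1-O(\min\{1/\kappa_f,1-\eta\})$, where $\kappa_f$ is the condition number of the costs and $1-\eta$ is the spectral gap. They leave directed graphs and more general constraints open. On directed graphs, Du et al. (2026) obtain sublinear convergence to a neighborhood of the solution for convex costs.

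Sharper results are known without compression or without coupling. Yarmoshik et al. (2025) solve the coupled problem in $O(\sqrt{\kappa_f\kappa_A\kappa_W}\log(1/\epsilon))$ uncompressed rounds, where $\kappa_A$ and $\kappa_W$ are the condition numbers of the constraints and the network. This is optimal for linear-span methods in unrestricted dimension. For a single worker, Lin et al. (2022) attain the larger of the gradient descent factor and the quantizer factor. With a central server, Alimisis et al. (2021) and Islamov et al. (2021) compress curvature information and obtain condition-free local rates under Lipschitz Hessians.

We show that, for almost every load, the costs and the network affect only lower-order terms. Our contributions are the following; see also Table 1.

1. We design an algorithm with $\limsup_k\|\mathbf z_k-\mathbf z^*\|^{1/k}\le q$ for almost every feasible load (Theorem 1). It covers all three compressor classes above, nonsmooth costs, conic coupling and directed graphs.
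2. In the smooth case, we prove an accelerated finite-time bound for every load. With Lipschitz Hessians, we prove a finite-time version of the rate $q$ (Theorem 2).
3. We prove a matching lower bound for arbitrary finite-bit protocols (Theorem 3 and Corollary 1), and show that exceptional instances are unavoidable (Theorem 4).

**Table 1.** Guarantees for problems with coupling constraints.

| Reference | Compression | Nonsmooth | Directed | Rate per round |
|---|---|---|---|---|
| Yarmoshik et al. (2025) | × | × | × | $1-\Theta((\kappa_f\kappa_A\kappa_W)^{-1/2})$ |
| Duan et al. (2025) | ✓ | × | × | $1-O(\min\{1/\kappa_f,1-\eta\})$ |
| Theorem 2, every load | ✓ | × | ✓ | $1-\tilde\Omega\big((1-q)/(D\sqrt{\kappa_f\kappa_A})\big)$ |
| Theorem 1, almost every load | ✓ | ✓ | ✓ | $q$ |

Here $D$ is at most the diameter of the graph, and $\tilde\Omega$ hides a logarithm.

Several tools are borrowed. The algorithm uses difference compression (Mishchenko et al., 2025), shrinking quantizer ranges (Magnússon et al., 2020), modulo decoding (Lu and De Sa, 2020), the normal map (Robinson, 1992), and compressed curvature as in the papers above. Genericity by a Sard argument goes back to Spingarn and Rockafellar (1979). The lower bounds adapt volume counting (Tsitsiklis and Luo, 1987) and pointer chasing (Nisan and Wigderson, 1993).

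The main new device is to give each agent a share of the load that is an *affine function of the price*. This weakens the feedback through the network enough for all links of two spanning trees to work simultaneously at their full rate.

Section 2 states the model, Section 3 the algorithm, and Section 4 the results. Section 5 gives examples and Section 6 concludes. The longer proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean norm. The compressor is measured in a norm $|\cdot|$ on $\mathbb R^n$, either the Euclidean or the maximum norm, so $|v|\le\|v\|\le\sqrt n|v|$. Matrices carry the induced norms. The unit vectors are $e_l$, and $|N|\le n\max_l|Ne_l|$ for any $n\times n$ matrix $N$. We write $\mathbf z=(z_1,\dots,z_m)$ and $\ell(s)=\lceil\log_{1/q}s\rceil$. "Almost every" refers to Lebesgue measure.

## 2. Problem Formulation and Preliminaries

### 2.1 Distributed Optimization

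Consider $m\ge2$ agents and the problem
$$\min_{\mathbf z\in\mathbb R^{md}}\ \sum_{i=1}^m f_i(z_i)\quad\text{s.t.}\quad\sum_{i=1}^mA_iz_i-b\in\mathcal K,\qquad b=\sum_{i=1}^mb_i. \tag{1}$$
Agent $i$ knows $f_i$, $A_i\in\mathbb R^{n\times d}$ and $b_i\in\mathbb R^n$. We call $b$ the *load*.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and $l_f$-strongly convex. The set $\mathcal K$ is a closed convex cone known to all agents, and some $A_i$ is nonzero.

A local constraint is imposed by adding its indicator function to $f_i$. Every feasible load has a unique solution $\mathbf z^*$. We rescale the objective and the constraint so that $l_f=1$ and $\max_i\|A_i\|=1$.

The next assumption gives the problem class of Duan et al. (2025). It is used only where stated.

**Assumption 2 (smooth case).** $\mathcal K=\{0\}$, each $f_i$ has an $L_f$-Lipschitz gradient on $\mathbb R^d$, and $[A_1,\dots,A_m]$ has full row rank.

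In the smooth case, put $\kappa_f=L_f/l_f$ and $\kappa_A=1/\lambda_{\min}(\frac1m\sum_iA_iA_i^T)$, and let $\kappa\ge\max\{2,\kappa_f\kappa_A\}$ be known. Otherwise put $\kappa=2$.

### 2.2 Basics of Graph Theory

**Assumption 3.** The directed communication graph is strongly connected.

Call agent 1 the *root*. Fix a shortest-path tree directed into the root and another directed out of it. Agent $i\ne1$ has parent $p(i)$ and depth $a_i$ in the in-tree, and parent $\pi(i)$ and depth $o_i$ in the out-tree. Put $o_1=0$, and let $D\le m-1$ be the largest depth.

In one round, an agent sends at most one compressed vector to its in-tree parent and one common compressed vector to its out-tree children. On an undirected graph we use the same tree twice, so each link carries at most one message per direction and round.

### 2.3 Compression Model

**Assumption 4.** There is $q\in(0,1)$ such that $\mathbb E|Q(v)-v|^2\le q^2$ whenever $|v|\le1$.

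A unit-ball condition of this kind appears in Zhang et al. (2023). We never apply $Q$ outside the unit ball, so finite quantizers do not saturate.

If $Q$ is random, the sender draws independent samples until
$$|Q(v)-v|\le q, \tag{2}$$
and transmits only the last one. This event has positive probability, so sampling ends almost surely. Using any $q'\in(q,1)$ as the threshold instead bounds the expected number of draws by $(1-q^2/q'^2)^{-1}$. We assume (2) from now on.

**Remark 1.** No side channel is needed. One bit is sent as $Q(\pm e_1)$, whose first coordinate has the intended sign by (2). A *vote*, which tells everyone whether all agents passed a local test, takes $2D$ rounds.

## 3. Communication-efficient Distributed Algorithm Design

We first turn (1) into an equation for a price $x\in\mathbb R^n$. Let $\Pi$ be the Euclidean projection onto $\mathcal K^*=\{x:\langle x,y\rangle\ge0\ \forall y\in\mathcal K\}$; for equality coupling, $\Pi=I$. Define
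$$z_i(x)=\arg\min_z\{f_i(z)-\langle\Pi x,A_iz\rangle\},\qquad g_i(x)=A_iz_i(x)+x-\Pi x,$$
$$F(x)=\frac1m\sum_i\big(g_i(x)-b_i\big).$$

The map $z_i(\cdot)$ is 1-Lipschitz. We have $I-g_i=(I-\nabla\varphi_i)\circ\Pi$, where $\varphi_i(x)=f_i^*(A_i^Tx)$ is convex and 1-smooth. Hence $I-g_i$ and $I-F$ are nonexpansive. In particular, $g_i$ and $F$ are 2-Lipschitz in $\|\cdot\|$, and
$$2\langle F(x)-F(x'),x-x'\rangle\ge\|F(x)-F(x')\|^2. \tag{3}$$

If $F(x^*)=0$, then $\sum_iA_iz_i(x^*)-b=m(\Pi x^*-x^*)$. By Moreau's decomposition, this vector lies in $\mathcal K$ and is orthogonal to $\Pi x^*$. These are the optimality conditions of (1), so $z_i(x^*)=z_i^*$.

Agents evaluate $z_i$ and $g_i$ only to a prescribed positive tolerance, by solving their local problems approximately.

### 3.1 Algorithm Development

All agents use the constants
$$\lambda=\ell\Big(\frac{100mn\kappa}{q(1-q)}\Big),\qquad P=q^{-\lambda},\qquad T=40nD^2\lambda .$$
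Note that $P\ge400mn\kappa$.

**State.** Agent $i$ holds a price $x_i$ and an affine map $y_i:\mathbb R^n\to\mathbb R^n$, its *share*. It also keeps a copy of the common price of its out-tree children. Initially $x_i=0$ and $y_i\equiv b_i$. Put $G_i=g_i-y_i$.

Every update preserves two properties: $\sum_iy_i\equiv b$, and the linear part of $y_i$ has $|\cdot|$-norm at most $3n$ for $i\neq1$. Thus $\sum_iG_i=mF$. In the norm $|\cdot|$, the map $G_i$ is $5n$-Lipschitz for $i\ne1$, and $G_1$ is $5nm$-Lipschitz.

The state has *size* $R$ if
$$|F(x_1)|\le R,\qquad |x_i-x_1|\le R,\qquad |G_i(x_1)|\le R\quad(i\ne1).$$
Any positive $R_0\ge\max_i|g_i(0)-b_i|$ is a size of the initial state. We take such an $R_0$ as known; one can be found beforehand by doubling and voting.

**Basic operations.** Each has a range $r$ and an accuracy $\tau\le r$.

- *Send$(r,\tau)$* transmits a vector $v$ with $|v|\le r$. Both ends start from $w=0$. For $t=0,\dots,\ell(r/\tau)-1$, they add $rq^tQ((v-w)/(rq^t))$ to $w$. By (2), they end with $|w-v|\le\tau$.
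- *Collect$(r,\tau)$* acts on vectors with $|v_i|\le r$, $i\ne1$. Level by level from the deepest, agent $i$ applies Send$(2mr,\tau)$ to $v_i+\sum_{p(l)=i}w_l$, delivering $w_i$ to $p(i)$. With $w_1=0$, every agent puts $\hat v_i=w_i-\sum_{p(l)=i}w_l$.
- *Settle$(r,\tau)$* first goes down the out-tree level by level. Agent $\pi(i)$ applies Send$(2r,\tau/(15nm))$ to $x_{\pi(i)}-x_i$, and agent $i$ adds the result to $x_i$. Each $i\neq1$ then computes $v_i\approx G_i(x_i)$ to tolerance $\tau/3$. After Collect$(2r,\tau/3)$, every agent adds $\hat v_i$ to $y_i$. Finally the root evaluates $G_1(x_1)$ to tolerance $\tau$ and divides by $m$. Call the result $\tilde F$.

**Safe step.** This step takes the size from $R$ to $R/P$. To *query $u$ with accuracy $\tau$*, the root sets $x_1=u$ and the network runs Settle$(P^2R,\tau)$. Start from $u_0=x_1$.

In the smooth case, all queries have accuracy $R/P^3$. Put $\bar u_0=u_0$ and $t_*=\lceil6\sqrt\kappa\ln P\rceil$. For $t=0,\dots,t_*-1$, query $\bar u_t$ and set
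$$u_{t+1}=\bar u_t-\tilde F,\qquad \bar u_{t+1}=u_{t+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(u_{t+1}-u_t). \tag{4}$$
Finish by querying $u_{t_*}$.

In the general case, for $t=0,1,\dots$, query $u_t$ with accuracy $\tau_t=R/(4P(t+1)^2)$. The root announces whether $|\tilde F|\le R/(2P)$. If so, the step ends. Otherwise $u_{t+1}=u_t-\tilde F/2$.

**Trial $j$**, for an integer $j\ge2$. Save the current state, of size $R$, and put
$$\Lambda=jP,\quad\theta=\Lambda^{-2D-2},\quad\xi=q^{1-1/(2j)},\quad\rho_t=\Lambda R\,\xi^t,\quad K=Tj^2-16nD^2\lambda j .$$

1. *Anchor.* The root rounds $x_1$ coordinatewise to a nearest $\bar x\in R\mathbb Z^n$. It sends $\bar x/R$ modulo 4 down the out-tree, using $2n$ bits. Every coordinate of $\bar x-x_i$ is at most $3R/2$ in absolute value, so each agent recovers $\bar x$ exactly. It sets $x_i=\bar x$.

2. *Linearize.* Using evaluations to tolerance $\theta\rho_0$, agent $i$ computes $v_i\approx G_i(\bar x)$ and the matrix $J_i$ with columns $(g_i(\bar x+\rho_0e_l)-g_i(\bar x))/\rho_0$. Run Collect$(\Lambda\rho_0,\theta\rho_0)$ on the $v_i$, and Collect$(3,\theta)$ on each column of the $J_i$. Every agent replaces its share by
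$$x\mapsto y_i(\bar x)+\hat v_i+\hat J_i(x-\bar x). \tag{5}$$
The root puts $M=J_1-\hat J_1$.

3. *Stream.* In round $t=0,\dots,K-1$, put $r_i=\Lambda^{-a_i}\rho_t$ and $s_i=\Lambda^{o_i}\rho_t$. Let $\tilde G_i$ be $G_i(x_i)$ evaluated to tolerance $\theta\rho_t$. With $w_1=0$, update simultaneously
$$\begin{aligned}
w_i&=r_iQ(\tilde G_i/r_i) &&(i\ne1),\\
y_i&\leftarrow y_i+w_i-\textstyle\sum_{p(l)=i}w_l &&(\text{all } i),\\
x_i&\leftarrow x_i+s_iQ\big((x_{\pi(i)}-x_i)/s_i\big) &&(i\ne1),\\
x_1&\leftarrow x_1-M^{-1}\tilde G_1 .
\end{aligned}\tag{6}$$
An input of $Q$ outside the unit ball is replaced by 0. The root does not move if $M$ is singular or its step would exceed $2\rho_t$.

4. *Test.* Each agent evaluates $\tilde G_i$ once more, with $t=K$. It checks that $|\tilde G_i|$ and the distance between its price and that of its out-tree children are at most $\Lambda^D\rho_K$. If a vote shows that all pass, the trial is *accepted* and $R\leftarrow q^{Tj(j-1)}R$. Otherwise the saved state is restored.

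**Algorithm 1.** In cycle $c=1,2,\dots$, perform safe steps until at least $T$ rounds of the cycle have passed. Then perform trials $j_c,j_c+1,\dots$ until one is rejected. In the smooth case $j_c=2$. In the general case $j_c=2+\nu$, where $2^\nu$ is the largest power of two dividing $c$.

Let $R_k$ be the size after the last safe step or accepted trial completed within $k$ rounds. The output $z_{i,k}$ is $z_i(x_i)$ for that state, computed to Euclidean tolerance $R_k$.

## 4. Convergence Analysis

We need five lemmas. Lemma 1 describes $F$ near its zero, and Lemma 2 is a known bound for inexact acceleration. Lemmas 3 and 4 show that the recorded size is always valid. Lemma 5 shows when a trial is accepted.

Call a load *regular* if $F$ has a zero $x^*$ at which every $g_i$ is differentiable and $\nabla F(x^*)$ is nonsingular.

**Lemma 1.** Let Assumption 1 hold.

(a) Almost every feasible load is regular.

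(b) For a regular load there are $\kappa_*\ge1$ and $r_*>0$ such that $\kappa_*\|F(x)\|\ge\min\{\|x-x^*\|,r_*\}$ for all $x$. In particular, $\|\nabla F(x^*)^{-1}\|\le\kappa_*$.

(c) Under Assumption 2, $F$ is the gradient of a 1-smooth, $1/\kappa$-strongly convex function. If in addition every $f_i$ is $C^2$, then every load is regular.

*Proof.* (a) The feasible loads form the convex set $\sum_iA_i\operatorname{dom}f_i-\mathcal K$, whose boundary is null. At an interior load, Fenchel duality gives a Lagrange multiplier $x^\circ\in\mathcal K^*$. The point $x^*=x^\circ-\frac1m(\sum_iA_iz_i^*-b)$ satisfies $\Pi x^*=x^\circ$, and hence $\sum_ig_i(x^*)=b$.

By Rademacher's theorem, the set where some $g_i$ is not differentiable is null. So is its image under the Lipschitz map $\sum_ig_i$. By the area formula, the set where this map has a singular derivative also has a null image (Evans and Gariepy, 2015). Every interior load outside these two images is regular.

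(b) By (3), $H=\nabla F(x^*)$ satisfies $2\langle Hv,v\rangle\ge\|Hv\|^2$. Since $H$ is nonsingular, $\langle F(x),x-x^*\rangle\ge\|x-x^*\|^2/\kappa_*$ on some ball of radius $r_*$ about $x^*$. For a unit vector $v$, the function $t\mapsto\langle F(x^*+tv),v\rangle$ is nondecreasing by (3). This gives the bound outside the ball.

(c) Each $f_i^*$ is 1-smooth and $1/L_f$-strongly convex, which gives the first claim. If $f_i$ is $C^2$, the inverse function theorem gives $\nabla g_i(x)=A_i[\nabla^2f_i(z_i(x))]^{-1}A_i^T$, and $\nabla F\succeq I/\kappa$. ∎

**Lemma 2** (Schmidt et al., 2011, Proposition 4). Let $\varphi$ be 1-smooth and $1/\kappa$-strongly convex, with minimum $\varphi^*$ at $x^*$. Run (4) from $\bar u_0=u_0$ with $\tilde F=\nabla\varphi(\bar u_t)+\delta_{t+1}$. Then, with $\beta=(1-\kappa^{-1/2})^{1/2}$,
$$\sqrt{\varphi(u_t)-\varphi^*}\le\beta^t\sqrt{2(\varphi(u_0)-\varphi^*)}+\sqrt{2\kappa}\sum_{s=1}^t\beta^{t-s}\|\delta_s\| .$$

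Since $1/(1-\beta)\le2\sqrt\kappa$, this implies
$$\|u_t-x^*\|\le\sqrt{2\kappa}\,e^{-t/(2\sqrt\kappa)}\|u_0-x^*\|+4\kappa^{3/2}\max_{s\le t}\|\delta_s\|. \tag{7}$$

Assumptions 1, 3 and 4 are in force in the next three lemmas.

**Lemma 3.** Suppose $F$ has a zero $x^*$. A safe step from size $R$ terminates in a state of size $R/P$. In the smooth case it takes at most $84\sqrt\kappa D\lambda\ln P$ rounds. In the general case it makes at most $1+128P^2(1+\|u_0-x^*\|/R)^2$ queries.

**Lemma 4.** Trial $j$ takes at most $Tj^2$ rounds. If it starts from size $R$ and is accepted, the new state has size $q^{Tj(j-1)}R$.

We pad trial $j$ with idle rounds so that it lasts exactly $Tj^2$ rounds.

**Lemma 5.** Let the load be regular, and let trial $j$ start from size $R$. Suppose that $\|x_1-x^*\|\le j\kappa\|F(x_1)\|$, that $\|\nabla F(x^*)^{-1}\|\le j\kappa$, and that for all $i$,
$$|g_i(x)-g_i(x^*)-\nabla g_i(x^*)(x-x^*)|\le\theta|x-x^*|\quad\text{whenever }|x-x^*|\le\Lambda^{D+1}R. \tag{8}$$
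Then the trial is accepted.

*Proof.* See Appendices A and B for Lemmas 3–5. ∎

We can now state the main result.

**Theorem 1.** Let Assumptions 1, 3 and 4 hold. For every regular load, and hence for almost every feasible load, Algorithm 1 satisfies
$$\limsup_{k\to\infty}\|\mathbf z_k-\mathbf z^*\|^{1/k}\le q .$$
If Assumption 2 holds and the costs are $C^2$, this is true for every load.

*Proof.* See Appendix C. ∎

In the smooth case the transient can be bounded explicitly.

**Theorem 2.** Let Assumptions 1–4 hold. For every load and every $k$,
$$\|\mathbf z_k-\mathbf z^*\|\le P^2R_0\exp\Big(-\frac{k}{420\sqrt\kappa D\lambda}\Big). \tag{9}$$
If moreover every $\nabla^2f_i$ is $L_H$-Lipschitz, put $k_0=420\sqrt\kappa D\lambda\ln\big(P^{15D}(1+L_HR_0)\big)$. Then
$$\|\mathbf z_k-\mathbf z^*\|\le PR_0\,q^{\,k-26k_0-37T^{1/3}k^{2/3}}. \tag{10}$$

*Proof.* See Appendix D. ∎

Up to logarithms, the condition number enters (10) only through the additive delay $k_0$. This is consistent with the lower bound of Yarmoshik et al. (2025), because $T$ grows with the dimension.

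We turn to optimality. A *protocol* is any rule in which an agent's messages and outputs are Borel functions of its data, the messages it has received, and random seeds independent of the data. Silence counts as a message value.

**Theorem 3.** Let Assumptions 1 and 2 hold. Split the agents into nonempty sets $\mathcal S$ and $\mathcal U$ such that $[A_l]_{l\in\mathcal U}$ has full row rank. Consider a protocol that sends at most $B$ bits per round from $\mathcal S$ to $\mathcal U$. All costs and matrices may be public, but $b_i$ is known only to agent $i$. Then for almost every $(b_1,\dots,b_m)$, almost surely,
$$\liminf_{k\to\infty}\|\mathbf z_k-\mathbf z^*\|^{1/k}\ge2^{-B/n}.$$

*Proof.* See Appendix E. ∎

**Corollary 1.** Let Assumptions 1–3 hold, let some $A_l$ have full row rank, and let $B\ge1$ be an integer. Consider the best rate that a protocol can attain for almost every $(b_1,\dots,b_m)$.

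(a) Suppose the graph is undirected and has a bridge, as every tree does. If each link carries $B$ bits per direction and round, the best rate is exactly $2^{-B/n}$.

(b) If each agent broadcasts $B$ bits per round to its out-neighbors, the best rate lies in $[2^{-B/n},2^{-B/(2n)}]$. It equals $2^{-B/n}$ when $D=1$.

*Proof.* Divide $[-1,1]$ into $2^B$ equal cells and round each coordinate to the midpoint of its cell. This compressor has $q=2^{-B}$ in the maximum norm. A message has $nB$ bits, so a round of Algorithm 1 takes $n$ physical rounds in (a) and $2n$ in (b). If $D=1$, each agent sends only one message, and $n$ rounds suffice. Theorem 1 gives the upper bounds. For the lower bounds, apply Theorem 3 to the two sides of the bridge in (a), and to $\mathcal S=\{i\}$ with $i\ne l$ in (b). ∎

Finally, "almost every" in Theorem 1 cannot be replaced by "every", whatever deterministic algorithm is used.

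**Theorem 4.** Consider a path with $D$ links, each carrying $B$ bits per direction and round. For every deterministic protocol with private costs, there is an instance satisfying Assumptions 1 and 2, with $n=d=1$ and $\kappa_f\le9$, on which
$$\limsup_{k\to\infty}\|\mathbf z_k-\mathbf z^*\|^{1/k}\ge(192BD)^{-2/D}.$$

*Proof.* See Appendix F. ∎

This bound exceeds $2^{-B}$ when $BD\ge25$, and tends to 1 as $D\to\infty$. Thus the worst-case rate must depend on the network, although the rate for almost every load need not.

## 5. Examples

We evaluate Theorem 1 in three cases. The first two contain the three compressor classes of Duan et al. (2025).

**Case 1: absolute error.** Let $\mathbb E\|Q(v)-v\|^2\le\sigma^2$ for all $v$, with $0<\sigma<1$ and with or without bias. The rate is $q=\sigma$. If inputs of norm up to $s>1$ are acceptable, the compressor $v\mapsto Q(sv)/s$ gives the rate $\sigma/s$.

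**Case 2: relative error.** Let $Q$ be unbiased with $\mathbb E\|Q(v)-v\|^2\le C\|v\|^2$. Then $Q/(1+C)$ satisfies Assumption 4, and the rate is $\sqrt{C/(1+C)}$ for every $C>0$. The biased compressor that keeps the $s<n$ largest coordinates gives $\sqrt{1-s/n}$.

**Case 3: one-bit dispatch.** Take $n=1$, strongly convex generation costs, and generator limits. The compressor with outputs $\pm1/2$ has $q=1/2$. For almost every feasible demand, on any connected undirected network, one bit per link direction and round asymptotically yields one binary digit of the optimal dispatch per round.

## 6. Conclusion

For almost every feasible load, a strongly convex problem with coupling constraints can be solved at the contraction rate of the compressor. Smoothness and symmetric links are not needed. In bits, the rate is optimal across a bridge.

The gain has costs. The algorithm uses a root and two spanning trees, stores an $n\times n$ matrix at each agent, and solves local problems approximately instead of taking a single gradient step. The constants are large, we report no experiments, and Theorem 1 gives no uniform bound on the transient. The factor two in the exponent of Corollary 1(b) remains open.

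## Appendix A. Proof of Lemma 3

*Collect.* By induction from the leaves, $|w_i|$ is at most $r+\tau$ times the number of agents in the subtree of $i$, and every Send is within range. By construction,
$$|\hat v_i-v_i|\le\tau\quad(i\neq1),\qquad\sum_{i=1}^m\hat v_i=0. \tag{11}$$
The operation takes $D\,\ell(2mr/\tau)$ rounds.

*Settle.* Suppose that $|x_i-x_1|\le r$ and $|G_i(x_1)|\le r$ for $i\ne1$. The downward pass is within range and leaves $|x_i-x_1|\le\tau/(15n)$. Hence $|v_i-G_i(x_1)|\le2\tau/3$ and $|v_i|\le2r$. By (11) and $\sum_iG_i=mF$, the final state satisfies
$$|x_i-x_1|\le\tau,\qquad|G_i(x_1)|\le\tau\quad(i\ne1),\qquad|\tilde F-F(x_1)|\le\tau. \tag{12}$$
This takes at most $2D\,\ell(Pr/\tau)$ rounds.

Before each query of a safe step, the first two quantities in (12) are at most $R$. Since $G_i$ is $5n$-Lipschitz, the query is within range if the root moves by at most $P^2R/(6n)$.

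*Smooth case.* Here $\|u_0-x^*\|\le\kappa\sqrt nR$. While the queries are within range, the gradient errors are at most $\sqrt nR/P^3$. Then (7) and $P\ge800n\kappa$ give
$$\|u_t-x^*\|\le\frac{P^2R}{100n}\big(e^{-t/(2\sqrt\kappa)}+P^{-3}\big).$$
So the query points lie within $3P^2R/(50n)$ of $x^*$, and each move is at most $6P^2R/(50n)<P^2R/(6n)$. By induction, all queries are within range.

At the end, $|F(u_{t_*})|\le\|u_{t_*}-x^*\|\le R/P$. With (12), this gives size $R/P$. There are $t_*+1\le7\sqrt\kappa\ln P$ queries, each of at most $12D\lambda$ rounds.

*General case.* By (3), the map $V=I-F/2$ is nonexpansive and
$$\|Vu-x^*\|^2\le\|u-x^*\|^2-\tfrac14\|F(u)\|^2 .$$
Also $\|F(Vu)\|=2\|Vu-V^2u\|\le\|F(u)\|$.

While the queries are within range, $\|u_{t+1}-Vu_t\|\le\epsilon_t:=\sqrt n\tau_t/2$, and $\sum_t\epsilon_t\le R/2$. Hence $\|F(u_{t+1})\|\le\|F(u_t)\|+2\epsilon_t$, so $\|F(u_t)\|\le2\sqrt nR$. Each move is then at most $2\sqrt nR$, and by induction all queries are within range.

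Put $d_t=\|u_t-x^*\|$. Then $d_t\le d_0+R/2$ and
$$d_{t+1}^2\le d_t^2-\tfrac14\|F(u_t)\|^2+2\epsilon_t(d_0+R).$$
Summing over the iterations that do not stop gives $\sum_t\|F(u_t)\|^2\le8(d_0+R)^2$. Each of them has $\|F(u_t)\|\ge R/(4P)$, which bounds their number as claimed. On stopping, $|F(x_1)|\le3R/(4P)$, and (12) gives size $R/P$. ∎

## Appendix B. Proofs of Lemmas 4 and 5

**Lemma 4.** The columns of $J_i$ have norm at most $2+2\theta$. For $i\ne1$, we have $|v_i|\le R+\frac52n^{3/2}R+\theta\rho_0\le\Lambda\rho_0$. So every Collect is within range, and $|\hat J_i|\le n(2+3\theta)\le3n$ for $i\neq1$. By (11), and because $\bar x$ is common to all agents, (5) preserves $\sum_iy_i\equiv b$. So does (6).

Note that $\Lambda\le P^j=q^{-j\lambda}$. Each of the $n+1$ Collects takes at most $D\,\ell(\Lambda^{2D+4})\le6D^2j\lambda$ rounds. The anchor takes at most $2nD$ rounds and the vote $2D$. Together these take at most $16nD^2\lambda j=Tj^2-K$ rounds.

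Suppose the test is passed, and put $\tau=\Lambda^D\rho_K$. For all $i$, we have $|G_i(x_i)|\le2\tau$ and $|x_i-x_1|\le m\tau$. Hence $|G_i(x_1)|\le(2+5nm)\tau\le\Lambda\tau$. Averaging gives $|F(x_1)|\le\Lambda\tau$. The state therefore has size
$$\Lambda^{D+2}\xi^KR\le q^{K-Tj/2-3Dj\lambda}R\le q^{Tj(j-1)}R,$$
where the last step uses $19nD^2\lambda\le T/2$. ∎

**Lemma 5.** *Step 1: the residuals depend weakly on the prices.* We have
$$|\bar x-x^*|\le(j\kappa+\tfrac12)\sqrt nR\le\rho_0/2 .$$
Apply (8) at $\bar x$ and $\bar x+\rho_0e_l$, and add the evaluation errors. Each column of $J_i-\nabla g_i(x^*)$ then has norm at most $4\theta$. By (11), each column of $\hat J_i-\nabla g_i(x^*)$ has norm at most $5\theta$ for $i\ne1$. After the update (5), whenever $|x-x^*|\le\Lambda^D\rho_0$,
$$\begin{aligned}|G_i(x)-G_i(x^*)|&\le6n\theta|x-x^*|\quad(i\ne1),\\ |G_1(x)-G_1(x^*)-M(x-x^*)|&\le6n\theta|x-x^*|.\end{aligned}\tag{13}$$
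The stream only adds constants to the shares, so (13) remains true throughout.

Since $M=J_1+\sum_{i\ne1}\hat J_i$, we have $|M-m\nabla F(x^*)|\le5nm\theta$. Also $|\nabla F(x^*)^{-1}|\le\sqrt nj\kappa$ and $\theta\le\Lambda^{-4}$. Hence $M$ is invertible and
$$|M^{-1}|\le2\sqrt nj\kappa/m. \tag{14}$$
Finally, $\xi-q\ge q(1-q)/(2j)$, so $(\xi-q)\Lambda\ge50m$. Therefore
$$q+(2m+1)/\Lambda\le(1-1/\Lambda)\xi. \tag{15}$$

*Step 2: all errors contract by $\xi$.* Write $\varepsilon_i=G_i(x^*)$ for the current shares, so that $\sum_i\varepsilon_i=0$. We prove by induction on $t$ that
$$|\varepsilon_i|\le(1-1/\Lambda)r_i\quad(i\ne1),\qquad|x_i-x^*|\le(1-1/\Lambda)s_i\quad(\text{all }i). \tag{16}$$
At $t=0$, the second bound follows from $|\bar x-x^*|\le\rho_0/2$. For the first, (5) and (11) give $|G_i(\bar x)|\le2\theta\rho_0$. Then (13) gives $|\varepsilon_i|\le5n\theta\rho_0\le r_i/\Lambda$.

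Assume (16) at time $t$. All prices are within $\Lambda^D\rho_t$ of $x^*$. Since $7n\theta\Lambda^D\le\Lambda^{-D-1}$, (13) gives
$$|\tilde G_i-\varepsilon_i|\le r_i/\Lambda\quad(i\ne1),\qquad|\tilde G_1-\varepsilon_1-M(x_1-x^*)|\le\rho_t/\Lambda .$$
For $i\ne1$, it follows that $|\tilde G_i|\le r_i$. Since $s_{\pi(i)}=s_i/\Lambda$, we also have $|x_{\pi(i)}-x_i|\le s_i$. Thus every input of $Q$ lies in the unit ball.

An in-tree child $l$ of $i$ has $|w_l|\le2r_l=2r_i/\Lambda$. So for $i\ne1$, the new values satisfy
$$|\varepsilon_i^+|\le|\varepsilon_i-w_i|+\sum_{p(l)=i}|w_l|\le\Big(q+\frac{2m+1}{\Lambda}\Big)r_i,$$
$$|x_i^+-x^*|\le|x_i^+-x_{\pi(i)}|+|x_{\pi(i)}-x^*|\le(q+1/\Lambda)s_i .$$

At the root, $|\varepsilon_1|\le\sum_{i\ne1}|\varepsilon_i|\le(m-1)\rho_t/\Lambda$. By (14),
$$|x_1-M^{-1}\tilde G_1-x^*|\le|M^{-1}|\,m\rho_t/\Lambda\le2\sqrt n\kappa\rho_t/P\le q\rho_t .$$
The root's step is therefore at most $2\rho_t$, and it is taken. All scales shrink by $\xi$ in one round, so (15) gives (16) at time $t+1$.

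*Step 3: the test.* At $t=K$, the bounds above give $|\tilde G_i|\le r_i$ and $|x_{\pi(i)}-x_i|\le s_i$ for $i\ne1$. Both are at most $\Lambda^D\rho_K$. At the root, $|\tilde G_1|\le(m/\Lambda+5nm+\theta)\rho_K\le\Lambda\rho_K$. Every agent passes. ∎

## Appendix C. Proof of Theorem 1

Every cycle contains a safe step, and an infinite cycle contains infinitely many accepted trials. Hence $R_k\to0$ by Lemmas 3 and 4. By Lemma 1(b), all sufficiently late recorded states satisfy
$$\|x_1-x^*\|\le\kappa_*\|F(x_1)\|\le\kappa_*\sqrt nR_k .$$
Consequently, for large $k$,
$$\|\mathbf z_k-\mathbf z^*\|\le3\kappa_*\sqrt{mn}\,R_k. \tag{17}$$
The length of a query depends only on its index within the safe step. By Lemma 3, the lengths of all safe steps are therefore bounded by some $S<\infty$.

Define the *loss* $L(k)=k-\log_{1/q}(R_0/R_k)$. By (17), it suffices to show that $L(k)\le o(k)$.

Consider cycle $c$, cut at round $k$ if it is still running, and let $t_c$ be its length. Let $h$ be its last accepted index, with $h=j_c-1$ if there is none. Its safe steps lose at most $T+S$. An accepted trial $j$ loses $Tj$. A rejected or unfinished trial loses at most $T(h+1)^2$. The total is at most $S+6Th^2$.

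On the other hand, $t_c\ge T\sum_{j=j_c}^hj^2\ge T(h^3-j_c^3)/3$. So $h^2\le j_c^2+(3t_c/T)^{2/3}$, and the cycle loses at most
$$S+6Tj_c^2+13T^{1/3}t_c^{2/3}. \tag{18}$$

Let $C(k)$ be the number of cycles begun by round $k$. We have $\sum_{c\le C}j_c^2\le C\sum_{\nu\ge0}(2+\nu)^22^{-\nu}=22C$. Summing (18) and using Hölder's inequality gives
$$L(k)\le(S+132T)\,C(k)+13\big(T\,C(k)\big)^{1/3}k^{2/3}.$$

It remains to show that $C(k)=o(k)$, which is clear if there are finitely many cycles. In the general case, fix an integer $j_*\ge\max\{2,\kappa_*\}$. In the smooth case, take $\kappa_*=\kappa$ and $j_*=2$. In both cases, the cycles with $j_c=j_*$ form an arithmetic progression of some density $\delta>0$.

Fix $J\ge j_*$. For each of the finitely many $j\in[j_*,J]$, differentiability at $x^*$ gives (8) once $R$ is small enough. By Lemma 5, all trials with these indices are accepted from some time on. Every later cycle in the progression then lasts at least $TJ^2$ rounds. Hence $\limsup_kC(k)/k\le1/(\delta TJ^2)$.

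Letting $J\to\infty$ proves the claim for regular loads. Lemma 1(a) and (c) give the remaining statements. ∎

## Appendix D. Proof of Theorem 2

By Lemma 1(c), (17) holds for every load and every $k$, with $\kappa_*=\kappa$. So $\|\mathbf z_k-\mathbf z^*\|\le PR_k$. Put $\alpha=1/(84\sqrt\kappa D\lambda)$ and $S=\alpha^{-1}\ln P$.

*Proof of (9).* Call a round *productive* if it belongs to a completed safe step or an accepted trial. A safe step lowers $\ln R$ by at least $\alpha$ per round. An accepted trial lowers it by at least $\frac12\ln(1/q)=\ln P/(2\lambda)\ge\alpha$ per round.

Each cycle has at most one rejected or unfinished trial. That trial is at most four times as long as the productive part of its cycle: trial 2 follows at least $T$ safe rounds, and $j^2\le4(j-1)^2$ for $j\ge3$. An unfinished safe step accounts for at most $S$ rounds. So at least $(k-S)/5$ of the first $k$ rounds are productive, and
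$$R_k\le PR_0e^{-\alpha k/5}. \tag{19}$$
This proves (9).

*Proof of (10).* By the formula in the proof of Lemma 1(c), each $\nabla g_i$ is $L_H$-Lipschitz. So (8) holds if $L_Hn\Lambda^{D+1}R\le\theta$, and in particular if $L_HR\le P^{-7Dj}$. The other hypotheses of Lemma 5 always hold here.

By (19), $L_HR_k\le P^{-14D}$ for $k\ge k_0$. Thus trial 2 is accepted if it starts at or after $k_0$. A trial $j\ge3$ is accepted if its predecessor started at or after $k_0$, because then
$$L_HR\le q^{T(j-1)(j-2)}\le P^{-7Dj}.$$

A trial that starts after $t$ rounds ends within $5t$ rounds, by the length comparison above. Hence no rejection occurs after round $25k_0$.

Apply (18) to the final cycle and use $S\le k_0$. This gives
$$L(k)\le26k_0+24T+13T^{1/3}k^{2/3}.$$
If $k\ge T$, then $T\le T^{1/3}k^{2/3}$. If $k<T$, then $L(k)\le k\le T^{1/3}k^{2/3}$. In both cases (10) follows. ∎

## Appendix E. Proof of Theorem 3

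At the solution, $\nabla f_l(z_l^*)=A_l^Tx^*$ for each $l$, and $b=\sum_lg_l(x^*)$. Since $[A_l]_{l\in\mathcal U}$ has full row rank, $x^*$ is a Lipschitz function of $\mathbf z^*_{\mathcal U}=(z_l^*)_{l\in\mathcal U}$, and hence so is $b$. Thus there is a constant $c$ with
$$\|b-b'\|\le c\,\|\mathbf z_{\mathcal U}^*(b)-\mathbf z_{\mathcal U}^*(b')\|\quad\text{for all }b,b'.$$

Fix $i\in\mathcal S$, all $b_l$ with $l\ne i$, and all random seeds. The outputs of $\mathcal U$ after $k$ rounds are determined by the messages that entered $\mathcal U$. As $b_i$ varies, they take at most $2^{Bk}$ values.

Let $0<\varrho<2^{-B/n}$. The set of $b_i$ with $\|\mathbf z_k-\mathbf z^*\|\le\varrho^k$ is covered by $2^{Bk}$ sets of diameter at most $2c\varrho^k$. Its measure is $O((2^B\varrho^n)^k)$, which is summable in $k$. By the Borel–Cantelli lemma, almost every $b_i$ lies in only finitely many of these sets. Let $\varrho$ increase to $2^{-B/n}$ along a sequence and apply Fubini's theorem. ∎

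## Appendix F. Proof of Theorem 4

*Instances.* Let agents 1 and $m=D+1$ be the ends of the path. Take all $b_i=0$ and $A_1=A_m=1$. The other agents have $A_i=0$ and $f_i(z)=z^2/2$.

Put $h=64BD$ and $\gamma=1/(3h)$, and consider words over the digits $\{0,\dots,h-1\}$. A *strategy* of agent 1 assigns a digit to every word of even length. A strategy of agent $m$ does so for words of odd length. Each strategy space is compact and carries the uniform product measure. Starting from the empty word, a pair of strategies generates a sequence $\omega_1\omega_2\cdots$. Put
$$u=\sum_{j\text{ even}}\omega_j\gamma^j,\qquad v=\sum_{j\text{ odd}}\omega_j\gamma^j .$$
We use the tail bound $\sum_{l>j}(h-1)\gamma^l\le\gamma^j/3$.

Given the strategy of agent 1, the even digits determine the odd ones. If two sequences of even digits first differ at position $j$, their values of $u$ differ by at least $2\gamma^j/3$, and their values of $v$ by at most $\gamma^j/3$. So $v=\phi(u)$ for a $\frac12$-Lipschitz map $\phi$ on a compact set. Extend $\phi$ to $\mathbb R$, linearly on bounded gaps and by constants outside. Likewise, the strategy of agent $m$ gives a $\frac12$-Lipschitz map $\psi$ with $u=\psi(v)$.

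Define the two costs by $f_1(0)=f_m(0)=0$ and
$$f_1'(s-\phi(s))=s+\phi(s),\qquad f_m'(s-\psi(s))=s+\psi(s)\qquad(s\in\mathbb R).$$
Their derivatives have difference quotients in $[1/3,3]$, so $\kappa_f\le9$. Each cost depends continuously on its owner's strategy. For the generated sequence, $f_1'(u-v)=f_m'(v-u)=u+v$. Hence the solution has
$$z_1^*=-z_m^*=u-v=\sum_j(-1)^j\omega_j\gamma^j .$$

Two sequences that differ within the first $j$ digits give values of $z_1^*$ at least $2\gamma^j/3$ apart. So an estimate of $z_1^*$ yields a *guess* of $\omega_j$ that is correct whenever the error is below $\gamma^j/3$.

*Blocks.* Divide time into blocks of $D$ rounds. The *report* of agent $m$ in block $t$ is the $BD$ bits it sends. The report of agent 1 is its $BD$ bits together with the guess of $\omega_{2t}$ obtained from $z_{1,(t-1)D}$.

Information needs $D$ rounds to cross the path. Once the reports of earlier blocks are fixed, each report is therefore a Borel function of its owner's strategy alone. It takes at most $h2^{BD}$ values.

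*Adversary.* We maintain a word $w$ and one compact set of strategies for each end agent. Every pair from these sets produces the reports fixed so far and a sequence beginning with $w$. The *weight* of a set at $w$ is the measure of its projection onto the coordinates indexed by words with prefix $w$.

Call the agent that chooses the digit after $w$ the *mover*. The invariant is that the mover's set has weight at least $1/2$, and the other set has weight at least $1/4$. It holds for the empty word and the full sets. Each step has two parts.

First, fix the next report of the non-mover. The projection of its compact set has a Borel section, given by the lexicographically first preimage. Push the measure on the projection forward along this section. Some report value has mass at least $1/(4h2^{BD})$. By inner regularity, the strategies with that report contain a compact set of weight at least $1/(8h2^{BD})$. Keep this set.

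This fixes agent $m$'s report of block $t$ when $w$ has length $2t-2$, and agent 1's when $w$ has length $2t-1$. In each case all reports of earlier blocks are already fixed. In particular, the guess of $\omega_{2t}$ is fixed just before $\omega_{2t}$ is chosen.

Second, choose the next digit. For a digit $c$, let $\mu_c$ be the weight at $wc$ of those strategies in the mover's set that play $c$ at $w$. Let $\mu_c'$ be the weight at $wc$ of the other set. By the product structure,
$$\frac1h\sum_c\mu_c\ge\frac12,\qquad\prod_c\mu_c'\ge\frac1{8h2^{BD}}.$$
At least $h/4$ digits have $\mu_c\ge1/4$. If agent $m$ is the mover, discard the digit guessed by agent 1. At least $h/4-1\ge3+\log_2h+BD$ digits remain, so one of them has $\mu_c'\ge1/2$. Append this digit to $w$ and restrict the mover's set accordingly. The invariant now holds with the roles exchanged.

*Limit.* Both sequences of compact sets are nested and nonempty, so some pair of strategies survives all steps. For this instance, every guess is wrong. Thus $|z_{1,(t-1)D}-z_1^*|\ge\gamma^{2t}/3$ for every $t$, and
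$$\limsup_{k\to\infty}\|\mathbf z_k-\mathbf z^*\|^{1/k}\ge\gamma^{2/D}=(192BD)^{-2/D}.\qquad∎$$
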